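# A Short Proof of the Performance Theorem for Dynamic Energy Trading and Load Scheduling in Smart Grid

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** An end-user with renewable generation, a battery and flexible loads can trade with the grid by solving one small optimization problem per time slot. Liu et al. stated five guarantees for this rule, covering backlog, delay, battery level, shifted battery level and profit. This article proves all five from first principles, without the optimal stationary randomized policy on which the standard proof relies. We assume that the per-slot problem is solved exactly, that the maximum service covers one slot's real or virtual arrival, and that the battery starts as in the original proof or meets weaker conditions given below. The profit bound also needs independent, identically distributed inputs and a virtual arrival rate at most the mean demand. Its gap is $S_0/V$, with $S_0$ independent of the control parameter $V$. Read literally, the published profit bound is false. Examples show that the printed pseudocode cannot replace the exact solution, that a battery condition is needed, and that a missing square must be restored.

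**INDEX TERMS** Smart grid, energy trading, load scheduling, Lyapunov optimization, weak duality.

## I. INTRODUCTION

A battery lets a household choose when to buy and sell energy, and flexible loads let it choose when to consume. Both choices must be made before future prices, generation and demand are known. Liu, Xiao, Liu, Yuan and Zhang [1] reduce them to a per-slot optimization, their Problem Three. Their Theorem 1 asserts that the resulting controller has bounded queues, bounded delay, a bounded battery level and nearly optimal profit.

The proof in [1] runs three separate inductions for the queue bounds. It then compares the controller with an optimal stationary randomized policy for a relaxed problem. The existence of that policy is the deepest step, and its proof is omitted. The comparison also needs an argument about the battery limits, because the stationary policy may violate them.

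This article gives a complete proof with fewer ingredients. Its contributions are as follows.

- One invariant, on the backlog left *after* service, gives all three queue bounds.
- A weak-duality inequality replaces the relaxed problem and the stationary policy. It applies directly to competitors that know the future.
- Under a capacity condition, any loss caused by an empty or full battery is paid for by a square already present in the Lyapunov drift. We therefore need not show that the battery limits are inactive. With the initial charge used in [1], the restriction $V<V_{\max}$ is never used.

Theorem 1 of [1] cannot be proved word for word, so we fix its reading at the outset.

- **(R1)** The algorithm solves Problem Three exactly, as the profit proof in [1, App. C] assumes. The printed pseudocode does not always do so.
- **(R2)** The initial condition $X(0)=0$, used in [1, App. C] but absent from the statement, is a hypothesis. We need only weaker consequences of it.
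- **(R3)** The term $b_{\max}/2$ in the constant $S$, which is meant to bound $b(t)^2/2$, is $b_{\max}^2/2$.

With this reading we obtain every conclusion of the theorem, under weaker hypotheses and with a constant no larger than $S$. Dropping any one of (R1)–(R3) makes the profit bound false.

Section II discusses earlier proofs. Sections III and IV give the model and the benchmark. Section V states the algorithm and the theorem, Section VI gives the counterexamples, and Section VII concludes. The appendices contain the proofs, which rely on no cited result.

## II. RELATED WORK

The closest proofs fall into two groups. The first compares the controller with a stationary policy. Neely, Saber Tehrani and Dimakis [2] introduced the delay-aware virtual queue and proved backlog, delay and cost bounds without a battery. Our delay argument and our drift estimates for the two queues are theirs. Urgaonkar et al. [3] used a shifted battery level, and Huang, Walrand and Ramchandran [4] allowed sales to the grid. Our upper bound on the battery level follows their argument. Qin et al. [5] treated general convex costs through bounds on their slopes, a device we also use. Related household models appear in [6], [7].

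The cost bounds in [2]–[4] all invoke the existence of an optimal stationary policy, with the proof referred to other work. The storage analyses [3]–[5] also drop the battery limits and then show that the controller respects them anyway.

The second group treats queues as Lagrange multipliers. This view is developed by Huang and Neely [8] and by Ribeiro [9]. Balseiro, Lu and Mirrokni [10] use weak duality to compare an online allocation with the hindsight optimum, and Umenberger and Osguthorpe Rasmussen [11] apply that method to battery degradation. Lemma 1 adapts this known idea to the present model.

The steps we have not seen in earlier work are the after-service invariant and Lemma 2, although the latter resembles the usual projection estimate for subgradient methods. Table 1 summarizes the comparison.

**TABLE 1. Comparison of proofs.**

| Key reference | Delay bound | Sales to grid | Avoids stationary policy | Treats binding battery limits |
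|---|---|---|---|---|
| [1, Thm. 1] | √ | √ | × | × |
| [2, Thm. 1] | √ | × | × | no battery |
| [3, Thm. 1] | × | × | × | × |
| [4, Thm. 1] | × | √ | × | × |
| [10, Thm. 1] | × | × | √ | no battery |
| This article | √ | √ | √ | √ |

## III. SYSTEM MODEL

We use the model of [1] and write $y^+=\max(y,0)$. In slot $t=0,1,\dots$ the user observes a price $p(t)\in[p_{\min},p_{\max}]$, where $p_{\min}\ge0$, a renewable supply $e(t)\ge0$ and a new demand $a(t)\in[0,a_{\max}]$. The user chooses a service amount $d(t)$ and a battery discharge $b(t)$ from the rectangle

$$R=[0,d_{\max}]\times[-b_{\max},b_{\max}].$$

Demand is served first-in first-out. The backlog and the battery level start from $Q(0)=0$ and $B(0)\in[0,B_{\max}]$, and evolve by

$$Q(t+1)=(Q(t)-d(t))^++a(t),\qquad B(t+1)=B(t)-b(t).\tag{1}$$

An action $(d,b)\in R$ is *feasible* if it keeps the battery in $[0,B_{\max}]$, that is, if

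$$B(t)-B_{\max}\le b\le B(t).\tag{2}$$

A shortfall is bought at price $p(t)$ and a surplus is sold at price $\beta p(t)$, where $0<\beta<1$. The profit is therefore the concave function

$$r_t(d,b)=\min\{p(t)u,\ \beta p(t)u\},\qquad u=e(t)+b-d.\tag{3}$$

## IV. PROBLEM FORMULATION AND SOLUTION

For statements about profit, the triples $(p(t),e(t),a(t))$ are independent and identically distributed (i.i.d.) with finite means. Put $\mu=E\,a(t)$.

Call a policy *admissible* if its actions are feasible and $E\,Q(T)/T\to0$. It may know all future inputs. The benchmark is

$$C^*=\sup_{\text{admissible}}\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E\,r_t(d(t),b(t)).\tag{4}$$

Problem One of [1] requires $\frac1T\sum_{t\le T}E\,Q(t)$ to have a finite limit, which implies $E\,Q(T)/T\to0$. Thus $C^*$ is at least the optimal value considered there.

**Lemma 1:** For i.i.d. inputs and all constants $V>0$, $w\ge0$ and $x\in\mathbb R$,

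$$E\max_{(d,b)\in R}\{Vr_t(d,b)+wd+xb\}\ \ge\ VC^*+w\mu.\tag{5}$$

*Proof:* See Appendix A.

## V. DYNAMIC ENERGY TRADE ANALYSIS

### A. DELAY-AWARE VIRTUAL QUEUE

Fix $V>0$ and $0\le\lambda\le d_{\max}$. The virtual queue starts from $Z(0)=0$ and evolves by

$$Z(t+1)=\big(Z(t)-d(t)+\lambda1_{\{Q(t)>0\}}\big)^+.\tag{6}$$

The shifted battery level is

$$X(t)=B(t)-\Phi_{\max}-b_{\max},\qquad \Phi_{\max}=Vp_{\max}+a_{\max}+\lambda.\tag{7}$$

### B. LYAPUNOV OPTIMIZATION

Let $L(t)=\frac12[Q(t)^2+Z(t)^2+X(t)^2]$. Omitting the argument $t$ on the right, the updates give

$$Q(t+1)^2\le(Q-d)^2+2Qa+a^2,\quad Z(t+1)^2\le(Z+\lambda-d)^2,\quad X(t+1)^2=(X-b)^2.$$

Both $d$ and $|\lambda-d|$ are at most $d_{\max}$. Expanding and adding therefore yields

$$L(t+1)-L(t)\le Qa+Z\lambda-(Q+Z)d-Xb+\tfrac12b^2+\tfrac12a_{\max}^2+d_{\max}^2.\tag{8}$$

### C. DYNAMIC ENERGY TRADING AND LOAD SCHEDULING ALGORITHM

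**Algorithm:** In each slot, choose a feasible action that maximizes

$$F_t(d,b)=Vr_t(d,b)+[Q(t)+Z(t)]\,d+X(t)\,b.\tag{9}$$

This is Problem Three of [1], whose objective, to be minimized, equals $-F_t(d,b)-X(t)e(t)$. It suffices to compare at most six points: the corners of the feasible rectangle and the points where its boundary meets the line $d=e(t)+b$. Ties are broken by any fixed measurable rule.

By (3), the slopes (difference quotients) of $F_t$ satisfy

$$\begin{aligned}&\text{slope in }d\ \ge\ Q(t)+Z(t)-Vp_{\max},\\ &X(t)+V\beta p_{\min}\ \le\ \text{slope in }b\ \le\ X(t)+Vp_{\max}.\end{aligned}\tag{10}$$

Lemma 1 maximizes over all of $R$, whereas the algorithm must obey (2). The next lemma bounds the difference.

**Lemma 2:** Suppose that

$$B_{\max}\ge\Phi_{\max}+b_{\max}-V\beta p_{\min}.\tag{11}$$

Then in every slot the algorithm satisfies

$$F_t(d(t),b(t))-\tfrac12b(t)^2\ \ge\ \max_RF_t-\tfrac12b_{\max}^2.\tag{12}$$

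*Proof:* See Appendix B.

### D. ALGORITHM PERFORMANCE ANALYSIS

**Theorem 1:** Let $V>0$, $\lambda\ge0$, $d_{\max}\ge\max(a_{\max},\lambda)$, $Q(0)=Z(0)=0$ and $X(0)\le b_{\max}$. Under the algorithm (9), properties (1)–(4) hold for every input sequence and every $t$, and property (5) holds under its stated assumptions.

(1). The queues satisfy

$$Q(t)\le Q_{\max}:=Vp_{\max}+a_{\max},\qquad Z(t)\le Z_{\max}:=Vp_{\max}+\lambda,\qquad Q(t)+Z(t)\le\Phi_{\max}.$$

(2). If $\lambda>0$, demand arriving in slot $t$ is fully served by slot $t+T_{\max}$, where

$$T_{\max}=\left\lceil\frac{2Vp_{\max}+a_{\max}+\lambda}{\lambda}\right\rceil.$$

(3). The battery level satisfies $0\le B(t)\le\Phi_{\max}+2b_{\max}$.

(4). The shifted level satisfies $-\Phi_{\max}-b_{\max}\le X(t)\le b_{\max}$.

(5). If the inputs are i.i.d. with finite means, $\lambda\le\mu$, and (11) holds, then for every $T\ge1$,

$$\frac1T\sum_{t=0}^{T-1}E\,r_t(d(t),b(t))\ \ge\ C^*-\frac{S_0}{V}-\frac{X(0)^2}{2VT},\tag{13}$$

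where $S_0=d_{\max}^2+\frac12(a_{\max}^2+b_{\max}^2)$. In particular, the lower limit of the average profit is at least $C^*-S_0/V$.

*Proof:* See Appendix C.

This contains Theorem 1 of [1], read with (R1)–(R3), for the following reasons.

- The hypothesis $\min(Q(t),d_{\max})\ge\max(a_{\max},\lambda)$ of [1] implies our condition on $d_{\max}$. The weakening matters, because at $t=0$ the printed hypothesis forces $a_{\max}=\lambda=0$.
- The i.i.d. assumption and $\lambda\le\mu$ are made in [1, Secs. IV and V-D]. The bracket in its delay bound is a ceiling, as its Appendix A requires.
- If $X(0)=0$, then $B_{\max}\ge B(0)=\Phi_{\max}+b_{\max}$, so (11) holds.
- The constant of [1] is $S=S_0+Q_{\max}a_{\max}+Z_{\max}\lambda\ge S_0$.

The smaller constant is significant. Since $S/V\ge p_{\max}(a_{\max}+\lambda)$, the published gap does not in general vanish as $V$ and the capacity grow. The gap $S_0/V$ does.

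*Remark 1 (smaller batteries):* If $B_{\max}$ falls short of (11) by $\sigma>0$, then (13) holds with a further loss of $\sigma b_{\max}/V$; see the end of Appendix B. The range considered in [1] is

$$V<V_{\max}=\frac{B_{\max}-a_{\max}-\lambda-2b_{\max}}{p_{\max}-p_{\min}},$$

and in this range $\sigma\le V(1-\beta)p_{\min}$. The bound $C^*-S/V$ therefore holds throughout the range even without (R2), provided $(1-\beta)p_{\min}b_{\max}\le p_{\max}(a_{\max}+\lambda)$. The values in [1, Table 2] satisfy this inequality.

*Remark 2 (the pseudocode):* The proofs of properties (1)–(4) use only feasibility and two facts: $d(t)\ge\max(a_{\max},\lambda)$ when $Q(t)+Z(t)>Vp_{\max}$, and $b(t)\ge0$ when $X(t)>0$. Under the printed hypothesis, the pseudocode of [1] satisfies both facts. These four properties thus hold for it whenever its actions are feasible.

## VI. COUNTEREXAMPLES

One family of instances shows that none of (R1)–(R3) can be dropped. Take

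$$a_{\max}=\lambda=d_{\max}=0,\qquad \beta=\tfrac12,\qquad V=100,\qquad e(t)=b_{\max}=k,$$

with i.i.d. prices equally likely to be $2$ or $3$. The printed hypotheses of [1] hold whenever $V_{\max}=B_{\max}-2k>100$. The profit is $p(t)(k+b)/2$, and the slope of $F_t$ in $b$ is $X(t)+50p(t)$.

Consider a competitor that first empties the battery. From then on it holds $k$ units after each slot of price $2$ and none after each slot of price $3$. It charges with probability $1/4$ and discharges with probability $1/4$, so

$$C^*\ge\tfrac54k+\tfrac14\left(\tfrac32k-k\right)=\tfrac54k+\tfrac18k.$$

The printed gap is $S/V=k/200$. Any controller with average profit $5k/4$ therefore violates the printed bound.

1). *Without (R1).* Let $k=1$, $B_{\max}=400$ and $X(0)=0$. The pseudocode discharges one unit if $X+50p\ge0$ and idles if $X+50p<0<X+100p$. Hence $X$ stays in $[-151,0]$ and the battery is never charged. The total discharge is finite, so the average profit is $5/4$.

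2). *Without (R2).* Let $k=1$ and $B_{\max}=103$, with any initial charge. Then $X\le-198$, so the slope is always negative and the exact algorithm never discharges. The total charge is finite, so the average profit is $5/4$.

3). *Without (R3).* Let $k=200$, $B_{\max}=700$ and $X(0)=0$. The exact algorithm alternates between $X=0$ and $X=-200$ regardless of the prices, so the average profit is $5k/4$.

In the first two examples $b_{\max}=1$, so restoring the square does not affect them.

## VII. CONCLUSION

Under the reading (R1)–(R3), the five guarantees of [1] follow from one queue invariant, one averaging inequality and one slope comparison, together with the standard delay, battery and drift calculations. No optimal policy has to be constructed or shown to exist. For i.i.d. inputs with $\lambda\le\mu$ and a battery satisfying (11), the same proof gives a finite-horizon bound and a long-run profit gap of order $1/V$.

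## APPENDIX A
## PROOF OF LEMMA 1

*Proof:* The left side of (5) does not depend on $t$; call it $G$. Take any admissible policy. Summing (1) over $t<T$ gives

$$\sum d(t)\ge\sum a(t)-Q(T),\qquad \Big|\sum b(t)\Big|\le B_{\max}.$$

Each action of the policy lies in $R$, so its value is at most the maximum in (5). Summing and taking expectations,

$$TG\ \ge\ V\sum_{t<T}E\,r_t(d(t),b(t))+w\,[T\mu-E\,Q(T)]-|x|B_{\max}.$$

Divide by $T$, take the upper limit, and then take the supremum over policies. ∎

## APPENDIX B
## PROOF OF LEMMA 2

*Proof:* By (7), (10) and (11), every slope of $F_t$ in $b$ lies in $[B(t)-B_{\max},\,B(t)]$, which is the interval in (2).

Let $(d,b)$ be the chosen action, and let $(d',b')$ maximize $F_t$ on $R$. If their values agree, (12) is immediate. Otherwise, by concavity, every other point of the segment from $(d,b)$ to $(d',b')$ is better than $(d,b)$, and so violates (2). Hence

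$$b'>b=B(t)\qquad\text{or}\qquad b'<b=B(t)-B_{\max}.$$

The slopes are at most $b$ in the first case and at least $b$ in the second. In both cases, since $(d',b)$ is feasible,

$$F_t(d',b')\le F_t(d',b)+b(b'-b)\le F_t(d,b)+\tfrac12(b'^2-b^2).$$

As $|b'|\le b_{\max}$, this proves (12). ∎

For Remark 1, suppose that (11) fails by $\sigma$. Only the second case changes. There the slopes are at least $b-\sigma$ and $b\le0$, so (12) loses at most $\sigma(b-b')\le\sigma b_{\max}$. This amount is added to $S_0$ in Appendix C.

## APPENDIX C
## PROOF OF THEOREM 1

*Proof:* (1). Let $q(t)=(Q(t)-d(t))^+$ and $z(t)=(Z(t)-d(t))^+$ be the backlogs after service. The queue updates give

$$Q(t+1)\le q(t)+a_{\max},\qquad Z(t+1)\le z(t)+\lambda.\tag{14}$$

All three bounds therefore follow from the invariant

$$q(t)+z(t)\le Vp_{\max}.$$

It is clear whenever $Q(t)+Z(t)\le Vp_{\max}$, in particular at $t=0$. In any other slot, $F_t$ is strictly increasing in $d$ by (10), so $d(t)=d_{\max}\ge\max(a_{\max},\lambda)$. Then (14) gives $q(t)\le q(t-1)$ and $z(t)\le z(t-1)$, and the invariant persists.

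(2). Suppose that demand arriving in slot $t$ is unfinished after slots $t+1,\dots,t+n$, and let $D$ be the total service in those slots. Service is first-in first-out, so $D<Q(t+1)\le Q_{\max}$. The queue is nonempty in each of these slots, so (6) gives

$$Z_{\max}\ge Z(t+n+1)\ge n\lambda-D.$$

Thus $n\lambda<Q_{\max}+Z_{\max}$, and so $n<T_{\max}$.

(3) and (4). These are equivalent by (7), and the lower bounds hold by feasibility. If $X(t)\le0$, then $X(t+1)\le b_{\max}$. If $X(t)>0$, then $F_t$ is strictly increasing in $b$ by (10). Since $b=0$ is feasible, $b(t)\ge0$ and $X(t+1)\le X(t)$. The upper bound follows by induction.

(5). Combining (8), (9) and Lemma 2,

$$Vr_t(d(t),b(t))-[L(t+1)-L(t)]\ \ge\ \max_RF_t-Q(t)a(t)-Z(t)\lambda-S_0.$$

The state $(Q(t),Z(t),X(t))$ is bounded and depends only on earlier inputs, so it is independent of the input in slot $t$. Condition on it and apply Lemma 1 with $w=Q(t)+Z(t)$ and $x=X(t)$. The conditional mean of the right side is at least

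$$VC^*+Z(t)(\mu-\lambda)-S_0\ \ge\ VC^*-S_0.$$

Take expectations and sum over $t<T$. Since $L(T)\ge0$ and $L(0)=X(0)^2/2$, dividing by $VT$ gives (13). ∎

## REFERENCES

[1] D. Liu, J. Xiao, J. Liu, X. Yuan, and S. Zhang, "Dynamic energy trading and load scheduling algorithm for the end-user in smart grid," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.3031325.

[2] M. J. Neely, A. Saber Tehrani, and A. G. Dimakis, "Efficient algorithms for renewable energy allocation to delay tolerant consumers," arXiv:1006.4649, 2010.

[3] R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam, "Optimal power cost management using stored energy in data centers," arXiv:1103.3099, 2011.

[4] L. Huang, J. Walrand, and K. Ramchandran, "Optimal demand response with energy storage management," arXiv:1205.4297, 2012.

[5] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Online modified greedy algorithm for storage control under uncertainty," arXiv:1405.7789, 2014.

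[6] S. Chen, N. B. Shroff, and P. Sinha, "Energy trading in the smart grid: From end-user's perspective," in *Proc. Asilomar Conf. Signals, Syst. Comput.*, 2013.

[7] Y. Guo, M. Pan, Y. Fang, and P. P. Khargonekar, "Decentralized coordination of energy utilization for residential households in the smart grid," *IEEE Trans. Smart Grid*, 2013, doi: 10.1109/TSG.2013.2268581.

[8] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795, 2009.

[9] A. Ribeiro, "Ergodic stochastic optimization algorithms for wireless communication and networking," *IEEE Trans. Signal Process.*, vol. 58, no. 12, 2010.

[10] S. Balseiro, H. Lu, and V. Mirrokni, "The best of many worlds: Dual mirror descent for online allocation problems," arXiv:2011.10124, 2020.

[11] J. Umenberger and A. Osguthorpe Rasmussen, "Robust and learning-augmented algorithms for degradation-aware battery optimization," arXiv:2601.17193, 2026.
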